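# Rebalance: Communication-Optimal Estimation of Every Pairwise Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities in machine learning, including ranking risks and kernel distances, average a function over pairs of observations. When heterogeneous data are spread over many machines, most pairs are never seen together. The communication needed to estimate such an average has been understood for two parties, in the worst case and for particular functions. We determine it for every bounded function, every number of machines, and every combination of upload and download budgets. The answer depends on the function only through its worst-case error of low-rank approximation. It is attained by Rebalance, a three-message protocol that debiases an estimate built from balanced samples. A lower bound for arbitrary interactive protocols matches it up to the cost of encoding one weighted data point. With $k$ machines per sample, error $\varepsilon$ takes $\tilde\Theta(\sqrt k/\varepsilon)$ points for a worst-case pairwise loss, and $\tilde\Theta((k/\varepsilon)^{2/3})$ for the AUC or the squared Gaussian-kernel MMD. We also give bounds for functions of more than two arguments.

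## 1 Introduction

Averages over single observations are easy to compute on distributed data, since each machine can report one number. Averages over pairs are harder. They include the area under the ROC curve (AUC), the risks used in ranking and metric learning, and the squared maximum mean discrepancy (MMD; Gretton et al., 2012).

For example, consider a network of clinics that wants the AUC of a diagnostic score. Some clinics hold the cases and others hold the controls, and each serves a different population. Every comparison involves two clinics. Sending random pairs to a central server works, but error $\varepsilon$ then requires about $\varepsilon^{-2}$ records. At the accuracy supported by the pooled data, this amounts to sending a constant fraction of the records.

Formally, fix a known kernel $f:\mathcal X\times\mathcal Y\to[-1,1]$, which need not be symmetric or positive definite. For finitely supported signed measures, write $f(p,q)=\sum_{x,y}p(x)q(y)f(x,y)$. There are $2k$ machines, holding finitely supported distributions $p_1,\dots,p_k$ on $\mathcal X$ and $q_1,\dots,q_k$ on $\mathcal Y$. These inputs are arbitrary. A coordinator must estimate

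$$
f(P,Q),\qquad P=\frac1k\sum_{a=1}^kp_a,\qquad Q=\frac1k\sum_{a=1}^kq_a .
$$

We ask how much communication this requires for a given $f$.

**Contributions.** We introduce Rebalance (Sec. 3) and describe four families of kernels to which it applies (Sec. 4). We bound its error for every kernel and prove a matching lower bound for every kernel (Secs. 5.1–5.3). Table 1 lists some consequences. We then show that a kernel with more arguments is no harder than its hardest pairwise restriction, apart from an explicit additional term (Sec. 5.4).

**Table 1.** Total communication that is necessary and sufficient for root mean squared error $\varepsilon$, when $k\le\varepsilon^{-2}$. Entries count weighted data points, up to logarithmic factors and an additive $O(k)$.

| Kernel | Uploads only | Interactive | Interactive, downloads free |
|---|---|---|---|
| Bounded (worst case) | $\varepsilon^{-2}$ | $k^{1/2}\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
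| Gaussian kernel; AUC | $k^{1/2}\varepsilon^{-1}$ | $k^{2/3}\varepsilon^{-2/3}$ | $k^{1/3}\varepsilon^{-2/3}$ |
| Lipschitz on $[0,1]^2$ (worst case) | $k^{2/3}\varepsilon^{-2/3}$ | $k^{3/4}\varepsilon^{-1/2}$ | $k^{1/2}\varepsilon^{-1/2}$ |

## 2 Related work and motivation

Earlier approaches rely on subsampling, problem-specific summaries, or debiasing.

Subsampling approaches average over a subset of the pairs (Blom, 1976; Clémençon et al., 2016). Vogel et al. (2019) study how repartitioning data among machines reduces the variance of such estimates. These works analyze particular estimators and do not give limits for all protocols.

Summary approaches exploit the structure of a statistic. Nearly tight multi-party bounds are available for frequency moments (Woodruff and Zhang, 2012) and for approximating geometric range counts (Huang and Yi, 2014). They do not extend to a general kernel.

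The closest work is that of Gopalan et al. (2025), who study the two-party problem. Their debiasing protocol improves the dependence on the error from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and they show that this is optimal in the worst case. They give better protocols for several classes, including optimal ones for equality and greater-than and an $\tilde O(\varepsilon^{-1/2})$ protocol for Lipschitz functions. They also develop spectral and discrepancy lower bounds.

This leaves two questions. First, is there a single quantity that gives both the upper and the lower bound for every kernel? Second, what happens with many machines, where broadcasting a sample to all of them is itself expensive? To our knowledge, neither has been answered. We answer both. In one respect the results of Gopalan et al. are finer than ours: they track how many bits a transmitted point requires, which we do not optimize.

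## 3 Proposed approach

Our protocol adapts to the **rank profile** of the kernel,

$$
\tau_s=\tau_s(f):=\sup_{u,v}\ \inf_{\operatorname{rank}(L)\le s}\|f-L\|_{L^2(u\times v)},\qquad s=1,2,\dots \tag{1}
$$

The supremum is over finitely supported distributions. The profile is nonincreasing and at most one. It controls how well a distribution can be compressed, as follows. Write $p\phi$ for the mean of $\phi$ under $p$.

**Proposition 1 (Summaries).** *For every finitely supported distribution $p$ on $\mathcal X$ and integer $s\ge1$, there is a random probability measure $\tilde p$, supported on at most $4s$ points of the support of $p$, such that*

- **S1)** $E\tilde p=p$;
- **S2)** $\operatorname{Var}(\tilde p\phi)\le 2\|\phi\|_{L^2(p)}^2/s$ *for every function $\phi$;*
- **S3)** $\operatorname{Var}f(\tilde p,y)\le2\tau_s^2/s$ *for every $y\in\mathcal Y$.*

*The same holds with the roles of $\mathcal X$ and $\mathcal Y$ exchanged.*

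We call $\tilde p$ an $s$-summary of $p$. A machine can draw one without knowing anything about the other inputs. It first selects an $s$-dimensional space that approximates every function $f(\cdot,y)$, using the minimax relaxation familiar from fair PCA (Samadi et al., 2018). It then draws a sample that integrates this space exactly. The second step is balanced sampling (Deville and Tillé, 2004), implemented by the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019). Hayakawa et al. (2022) use related quadrature rules for positive definite kernels. Appendix A gives a complete proof.

Algorithm 1 substitutes the summaries for the inputs. Algorithm 2 also lets each machine correct the error caused by its own summary.

> **Algorithm 1 (PlugIn).** *Uses uploads only.*
>
> 1. Each machine independently uploads an $s$-summary, $\tilde p_a$ or $\tilde q_a$.
> 2. The coordinator forms $\tilde P=\frac1k\sum_a\tilde p_a$ and $\tilde Q=\frac1k\sum_a\tilde q_a$.
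> 3. **Return** $f(\tilde P,\tilde Q)$.

> **Algorithm 2 (Rebalance).** *Uses three messages per machine.*
>
> 1. **Summarize:** obtain $\tilde P$ and $\tilde Q$ as in PlugIn.
> 2. **Feed back:** for each $a$, the coordinator draws independent $b$-summaries $\hat Q_a$ of $\tilde Q$ and $\hat P_a$ of $\tilde P$. It sends $\hat Q_a$ to the holder of $p_a$ and $\hat P_a$ to the holder of $q_a$.
> 3. **Correct:** these machines upload $c_a=f(p_a-\tilde p_a,\hat Q_a)$ and $c_a'=f(\hat P_a,q_a-\tilde q_a)$.
> 4. **Return** $\hat F=f(\tilde P,\tilde Q)+\frac1k\sum_a(c_a+c_a')$.

By bilinearity,

$$
\hat F-f(P,Q)=-f(P-\tilde P,Q-\tilde Q)+\frac1k\sum_a\Big[f(p_a-\tilde p_a,\hat Q_a-\tilde Q)+f(\hat P_a-\tilde P,q_a-\tilde q_a)\Big]. \tag{2}
$$

Every term is a product of two errors. This is the structure of doubly robust estimation (Robins et al., 1994) with independently fitted components (Newey and Robins, 2018). It also underlies the two-party protocol of Gopalan et al. (2025). Rebalance adds two things. Balancing supplies the factor $\tau_s$, and giving each machine its own feedback makes the feedback errors average out.

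## 4 Examples of kernels and their rank profiles

The following bounds are verified in Appendix E.

**Example 1 (Arbitrary pairwise loss).** Every kernel has $\tau_s\le1$, and a Hadamard matrix of order at least $2s$ has $\tau_s^2\ge1/2$. Independent sampling provides adequate summaries in this case.

**Example 2 (Positive definite kernel).** If $f$ is positive semidefinite and $f(x,x)\le1$, then $\tau_s^2\le1/(s+1)$, whatever the dimension of the data. A machine attains this by balancing on its own leading kernel principal components. The Gaussian kernel on $\mathbb R^d$ has $\tau_s^2\ge1/(4s)$.

**Example 3 (AUC).** For $f(x,y)=1\{x>y\}$ on $\mathbb R^2$, we have $1/(16s)\le\tau_s^2\le2/s$. A machine balances on the cells defined by its own quantiles.

**Example 4 (Lipschitz loss).** A $1$-Lipschitz kernel on $[0,1]^d\times[0,1]^d$ has $\tau_s=O_d(s^{-1/d})$. For each $s$, some such kernel attains this order.

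## 5 Theoretical guarantees

### 5.1 Overview

We use the standard coordinator model. Each machine has a private link to the coordinator, and shared randomness is free. A machine's messages depend on its input, the randomness, and the history of its link. That history and the randomness determine who speaks next on the link and when it closes. The number of rounds is unrestricted.

A protocol has **bit budget** $(s,b)$ if, on every input, it uploads at most $2ks$ bits and downloads at most $2kb$ bits in expectation. Thus $s$ and $b$ are averages per machine. Its **risk** is its worst-case mean squared error.

Both of our bounds are expressed through

$$
\Psi(s,b):=\frac{\tau_{s\vee b}^2}{k\,s\,b}+\frac{\tau_s^2}{k^2s^2},
$$

where $s\vee b=\max\{s,b\}$. The first term is zero when $b=\infty$.

### 5.2 Error bounds for Rebalance

**Theorem 1 (Upper bound).** *For every kernel and all integers $k,s,b\ge1$, Rebalance has risk at most $8\Psi(s,b)$. Each machine uploads at most $4s$ weighted points and one number, and downloads at most $4b$ weighted points. PlugIn has risk at most $8\tau_s^2/(ks)$.*

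Exact real numbers are unnecessary. Rounding each number to $O(\log((s\vee b)/\eta))$ bits adds $O(\eta)$ to the root mean squared error (Appendix B). We call such a number, or a point from the support of an input, a **word**.

### 5.3 Minimax optimality

The next result is a lower bound for each individual kernel.

**Theorem 2 (Lower bound).** *There is a universal integer $C$ with the following property. For every kernel, all integers $k,s\ge1$, and every $b\in\{1,2,\dots,\infty\}$, every protocol with bit budget $(s,b)$ has risk at least $\Psi(Cs,Cb)$.*

The proof, in Appendix C, has two main steps. The distributions in (1) may have enormous supports and very uneven weights. We first show that their hardness is always witnessed by an unweighted submatrix with $O(s\vee b)$ rows and columns. We then place sparse random inputs on this submatrix and show that a short transcript leaves them uncertain in most directions.

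Together, the theorems identify the total communication.

**Corollary 1 (Communication complexity).** *Let*

$$
e(s)=\begin{cases}\tau_s/\sqrt{ks},&\text{if only uploads are allowed,}\\ \tau_s/(s\sqrt k),&\text{if interaction is allowed and both directions are charged,}\\ \tau_s/(ks),&\text{if interaction is allowed and downloads are free.}\end{cases}
$$

*Let $s^\star$ be the least integer $s\ge1$ with $e(s)\le\varepsilon$. In each model, root mean squared error $\varepsilon$ is achievable with $O(ks^\star)$ words and requires at least $cks^\star-2k$ bits, where $c>0$ is universal.*

On finite domains, the two bounds differ by the length of a word, $O(\log(|\mathcal X||\mathcal Y|/\varepsilon))$ bits. If communication is counted in words, the size of the domain disappears altogether. The hard inputs for Theorem 2 use only $O(s\vee b)$ points, so each of their points can be encoded in logarithmically many bits. The complexity in words is therefore $\tilde\Theta(ks^\star)$ on every domain, up to an additive $O(k)$.

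In particular, three messages per machine are essentially as good as any number of rounds. For every kernel, interaction improves the error at budget $s$ by a factor of $\sqrt s$, and free downloads improve it by a further $\sqrt k$.

**Examples 1–4 (cont.).** When $\tau_s\asymp s^{-\alpha}$ and $k\le\varepsilon^{-2}$, the interactive complexity is

$$
\tilde\Theta\big(k\,(k\varepsilon^2)^{-1/(2\alpha+2)}\big).
$$

The rows of Table 1 correspond to $\alpha=0,\frac12,1$. At $k=1$, the interactive column recovers the exponents of Gopalan et al. (2025).

With $N$ observations in total, a natural target is $\varepsilon=N^{-1/2}$. This costs $\tilde\Theta(\sqrt{kN})$ words for a worst-case loss, and $\tilde\Theta(k^{2/3}N^{1/3})$ for the AUC or the Gaussian kernel.

### 5.4 Kernels with more than two arguments

Now let $f:\mathcal X_1\times\dots\times\mathcal X_r\to[-1,1]$ for a fixed $r\ge3$. The target is $f(P_1,\dots,P_r)$, where each $P_j$ averages the inputs of its own $k$ machines. Budgets are averages over all $rk$ machines.

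A *pairwise restriction* of $f$ is obtained by integrating all but two arguments against a product of finitely supported distributions. Let $\bar\tau_s$ be the supremum of $\tau_s$ over these restrictions.

**Theorem 3 (Reduction to pairs).** *There are constants $c_r,C_r>0$, depending only on $r$, such that the following hold. Some protocol with $C_rs$ words per machine in each direction has risk at most*

$$
C_r\,\frac{\bar\tau_s^2+1/s}{ks^2}.
$$

*Every protocol with bit budget $(s,s)$ has risk at least $c_r\bar\tau_{C_rs}^2/(ks^2)$.*

The bounds match whenever $\bar\tau_s\gtrsim s^{-1/2}$. In particular, for $k\le\varepsilon^{-2}$ the worst-case complexity is $\tilde\Theta(\sqrt k/\varepsilon)$ at every fixed order. Up to a logarithm, the bounds also match for every $\{0,1\}$-valued kernel that has a two-argument slice of infinite rank (Appendix E).

## 6 Discussion of implications and extensions

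**One-sample statistics.** To estimate $f(P,P)$, each machine plays both roles with independent randomness. For symmetric kernels, the lower bound transfers through the identity $f(P,Q)=2f(R,R)-\frac12f(P,P)-\frac12f(Q,Q)$, where $R=(P+Q)/2$. Removing the diagonal to obtain a U-statistic costs one number per machine.

**Kernel distances.** Three runs of Rebalance estimate $D(P,Q):=f(P-Q,P-Q)$, the squared MMD. Conversely, for a fixed point mass $\delta$,

$$
f(P,Q)=\tfrac12\big[D(P,\delta)+D(\delta,Q)-D(P,Q)\big]+f(P,\delta)+f(\delta,Q)-f(\delta,\delta).
$$

The last three terms cost one number per machine. Hence the Gaussian row of Table 1 also gives the complexity of the squared MMD.

**Guarantees in probability.** Suppose a protocol has error at most $\varepsilon$ with probability $2/3$. The median of $O(\log(1/\varepsilon))$ runs, clipped to $[-1,1]$, has root mean squared error $O(\varepsilon)$. Our lower bounds therefore hold for this criterion with one more logarithmic factor.

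**What remains open.** For $r\ge3$, Theorem 3 does not determine the complexity when $\bar\tau_s$ decays polynomially faster than $s^{-1/2}$. We do not know whether its $1/s$ term can always be removed. Our results also concern communication only. For a general kernel, choosing the balancing space requires a semidefinite program with one constraint per domain point, although the spaces in Examples 1–4 are explicit.

# Appendices

## A Construction of summaries (Proposition 1)

Write $\operatorname{dist}_p$ for distance in $L^2(p)$.

**Lemma S1 (One random subspace serves every column).** *For every finitely supported $p$, there is a random subspace $V\subseteq L^2(p)$ of dimension at most $s$ such that $E\operatorname{dist}_p^2(f(\cdot,y),V)\le\tau_s^2$ for all $y$.*

*Proof.* Put $f_y=f(\cdot,y)$. Let $\mathcal K$ be the convex hull of the orthogonal projections of rank at most $s$ on the finite-dimensional space $L^2(p)$. This set is compact. Consider

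$$
\ell(A,v)=E_{y\sim v}\langle f_y,(I-A)f_y\rangle,\qquad A\in\mathcal K .
$$

It is affine in $A$ and linear in $E_v[f_y\otimes f_y]$, which ranges over a finite-dimensional convex set.

For each $v$, projecting onto the column space of a best rank-$s$ approximation in $L^2(p\times v)$ gives $\ell\le\tau_s^2$. By the minimax theorem, some $A\in\mathcal K$ has $\ell(A,v)\le\tau_s^2$ for every $v$, including every point mass. Write $A$ as a mixture of projections, and let $V$ be the range of a draw from this mixture. ∎

The next two lemmas follow the rounding method of Bansal and Garg (2017) and Bansal (2019).

**Lemma S2 (A spread-out step).** *If $W\subseteq\mathbb R^n$ has dimension at least $n/2$, there is a nonzero $U\succeq0$ with range in $W$ and $U\preceq2\operatorname{diag}(U)$.*

*Proof.* Let $U$ and $G$ range over positive semidefinite matrices of trace one, with the range of $U$ in $W$. By the minimax theorem,

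$$
\max_U\min_G\langle G,2\operatorname{diag}U-U\rangle=\min_G\max_{w\in W,\ \|w\|=1}w^\top(2\operatorname{diag}G-G)w .
$$

It suffices to show that the right side is nonnegative. By continuity, we may assume that $D=\operatorname{diag}G$ is invertible. The matrix $D^{-1/2}GD^{-1/2}$ has trace $n$, so its eigenvectors with eigenvalue at most $2$ span more than $n/2$ dimensions. This span meets $D^{1/2}W$ nontrivially. That gives a nonzero $w\in W$ with $w^\top Gw\le2w^\top Dw$. ∎

**Lemma S3 (Balanced sampling).** *Let $V\subseteq L^2(p)$ have dimension at most $s$. There is a random probability measure $\tilde p$ on at most $4s$ points of the support of $p$ with $E\tilde p=p$ and*

$$
\operatorname{Var}(\tilde p\phi)\le\frac2s\operatorname{dist}_p^2(\phi,V)\quad\text{for every }\phi .
$$

*Proof.* Split atoms into copies so that each has mass at most $1/s$. We run a martingale $z$ in the unit cube, started at $z^0=sp$. Call a coordinate fractional if it lies in $(0,1)$.

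Suppose there are $n\ge2s+2$ fractional coordinates. Let $W$ consist of the vectors $w$ supported on them with $\sum_iw_i=0$ and $\sum_iw_i\psi_i=0$ for all $\psi\in V$. Then $\dim W\ge n-s-1\ge n/2$. Take $U=\sum_l\lambda_lw_lw_l^\top$ from Lemma S2, with $\lambda_l>0$ and nonzero $w_l\in W$.

Let $\alpha_l,\beta_l>0$ be maximal such that $z+\alpha_lw_l$ and $z-\beta_lw_l$ lie in the cube. Choose $l$ with probability proportional to $\lambda_l/(\alpha_l\beta_l)$. Move to the first of these points with probability $\beta_l/(\alpha_l+\beta_l)$, and otherwise to the second. This step has mean zero and covariance proportional to $U$, and it makes another coordinate integral.

The process therefore stops with at most $2s+1$ fractional coordinates. The coordinates still sum to $s$, so at most $s$ of them equal one. Set $\tilde p=z/s$. This is an unbiased random probability measure with at most $3s+1\le4s$ atoms.

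Summing the covariances of the increments gives

$$
\operatorname{Cov}(z)\preceq2\operatorname{diag}\operatorname{Cov}(z)\preceq2\operatorname{diag}(z^0),
$$

where we used $Ez_i^2\le Ez_i$. For $\psi\in V$, the quantity $\sum_iz_i\psi_i$ never changes. Hence $\operatorname{Var}(\tilde p\phi)=\operatorname{Var}(\tilde p(\phi-\psi))\le2\|\phi-\psi\|^2_{L^2(p)}/s$. Minimize over $\psi$. ∎

*Proof of Proposition 1.* Draw $V$ from Lemma S1, and then draw $\tilde p$ from Lemma S3. The conditional mean of $\tilde p$ is $p$ for every $V$, so averaging the conditional variances gives S2 and S3. Definition (1) is invariant under transposing $f$, which gives the last claim. ∎

## B Proof of the upper bound (Theorem 1)

**Lemma S4 (Product of errors).** *If $\tilde p$ is an $s$-summary of $p$ and $\tilde q$ is an independent $b$-summary of $q$, then*

$$
Ef(\tilde p-p,\tilde q-q)^2\le\frac{4\tau_{s\vee b}^2}{sb}.
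$$

*Proof.* Condition on $\tilde p$ and apply S2 to $\tilde q$. The left side is at most $(2/b)E_{y\sim q}Ef(\tilde p-p,y)^2$, which is at most $4\tau_s^2/(sb)$ by S3. Exchanging the roles gives the same bound with $\tau_b$. ∎

*Proof of Theorem 1.* The first term in (2) is $-k^{-2}\sum_{a,a'}f(p_a-\tilde p_a,q_{a'}-\tilde q_{a'})$. The summary errors are independent and centered, so these $k^2$ summands are uncorrelated. By Lemma S4, this term has second moment at most $4\tau_s^2/(ks)^2$.

Given the uploaded summaries, the $2k$ feedback terms in (2) are independent and centered. They are thus uncorrelated with each other and with the first term. Given only $\tilde Q$, the measures $\tilde p_a$ and $\hat Q_a$ are independent summaries of $p_a$ and $\tilde Q$. Lemma S4 applies to them, and likewise to $\hat P_a$ and $\tilde q_a$. Therefore

$$
E\big(\hat F-f(P,Q)\big)^2\le\frac{4\tau_s^2}{k^2s^2}+\frac{2k}{k^2}\cdot\frac{4\tau^2_{s\vee b}}{sb}\le8\Psi(s,b).
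$$

The error of PlugIn is the sum of the uncorrelated terms $f(\tilde P-P,Q)$, $f(P,\tilde Q-Q)$ and $f(\tilde P-P,\tilde Q-Q)$. By Jensen's inequality and S3, each of the first two has second moment at most $2\tau_s^2/(ks)$. The third was bounded above. ∎

**Finite precision.** Round each transmitted summary to a probability vector within $\eta$ in $\ell_1$, and each scalar to within $\eta$. Let the sender and receiver both use the rounded summary. Then (2) holds for the rounded measures, up to $O(\eta)$.

Each factor in (2) is the difference between a measure and its rounded summary. Replacing that summary by its unrounded version changes the right side by $O(\eta)$, since $|f|\le1$. The preceding proof applies to the resulting expression, with the feedback summaries drawn from the rounded mixtures. For PlugIn, rounding changes the output by $O(\eta)$ directly.

## C Proof of the lower bound (Theorem 2)

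### C.1 A small hard submatrix

The following argument uses the determinant identities behind volume sampling (Deshpande et al., 2006; Avron and Boutsidis, 2013; Dereziński et al., 2018).

**Lemma S5.** *Let $t$ be even and $0<\tau<\tau_t$. There are points $x_1,\dots,x_{2t}$ and $y_1,\dots,y_t$, with repetitions allowed, such that $M=(f(x_i,y_j))$ satisfies*

$$
\|M-L\|_F^2\ge t^2\tau^2/4\quad\text{whenever }\operatorname{rank}L\le t/2 .
$$

*Proof.* Choose $u,v$ for which every rank-$t$ approximation has error at least $\tau$. Draw all $x_i\sim u$ and $y_j\sim v$ independently. Let $G_j$ be the Gram matrix of $f_{y_1},\dots,f_{y_j}$ in $L^2(u)$, with $\det G_0=1$. Then

$$
\det G_j=\det G_{j-1}\cdot\operatorname{dist}_u^2\big(f_{y_j},\operatorname{span}\{f_{y_1},\dots,f_{y_{j-1}}\}\big).
$$

For $j\le t$, projecting all columns onto this span gives an approximation of rank at most $t$. Averaging over $y_j$ therefore shows that $E\det G_j\ge\tau^2E\det G_{j-1}>0$.

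Let $M_j$ consist of the first $j$ columns of $M$, and put $Z_j=E\det(M_j^\top M_j)$. Given the $y$'s, expanding the determinant shows that each $j\times j$ minor of $M_j$ has second moment $j!\det G_j$. By the Cauchy–Binet formula,

$$
Z_j=\frac{(2t)!}{(2t-j)!}\,E\det G_j,\qquad\text{so}\qquad Z_t\ge(t+1)\tau^2Z_{t-1}>t\tau^2Z_{t-1}.
$$

Each of the $t$ principal minors of $M^\top M$ of order $t-1$ has mean $Z_{t-1}$. Thus, for some realization, $\det(M^\top M)$ strictly exceeds $\tau^2$ times their sum. For this realization $M^\top M$ is invertible and $\operatorname{tr}(M^\top M)^{-1}<\tau^{-2}$.

Let $\sigma_1\ge\dots\ge\sigma_t$ be the singular values of $M$. By Cauchy–Schwarz,

$$
\sum_{j>t/2}\sigma_j^2\ge\frac{(t/2)^2}{\sum_j\sigma_j^{-2}}\ge\frac{t^2\tau^2}4 .
$$

The left side is the squared Frobenius distance from $M$ to the matrices of rank at most $t/2$. ∎

### C.2 Sparse inputs remain uncertain

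Suppose that $g$ divides $m$ and $g\le m/16$. Split $\{1,\dots,m\}$ into $g$ equal blocks, and independently choose a uniform index $J_l$ from each block. Let $\mu_{m,g}$ be the law of the probability vector $g^{-1}\sum_le_{J_l}$.

Call a law $\nu$ *close* to $\mu_{m,g}$ if $\mathrm{KL}(\nu\|\mu_{m,g})\le2^{-13}g$, in natural units.

We use Marton's (1986) inequality. If $\mu$ is a product measure on $g$ coordinates, then any $\nu$ can be coupled with $\mu$ so that the expected number of differing coordinates is at most $\sqrt{g\,\mathrm{KL}(\nu\|\mu)/2}$.

**Lemma S6.** *If $\nu$ is close to $\mu_{m,g}$, its covariance matrix has at most $m/8$ eigenvalues below $1/(4gm)$.*

*Proof.* Apply Marton's inequality to $(J_1,\dots,J_g)$. It couples $p\sim\nu$ and $p'\sim\mu_{m,g}$ so that at most $g/128$ blocks differ in expectation. Each differing block contributes $2/g^2$ to the squared distance, so $E\|p-p'\|^2\le1/(64g)$.

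The covariance of $p'$ is $1/(gm)$ times the projection onto the vectors with zero sum in every block. That space has codimension $g$. Intersect it with the span of the eigenvectors being counted, and let $n$ be the dimension of the intersection.

After projection onto this intersection and centering, $p'$ has $L^2$ norm $\sqrt{n/(gm)}$, and $p$ has at most half that norm. The triangle inequality gives $n/(4gm)\le1/(64g)$, so $n\le m/16$. The number of eigenvalues being counted is at most $n+g\le m/8$. ∎

**Lemma S7.** *Let $M$ be as in Lemma S5. Let $\Gamma$ and $\Lambda$ be the covariance matrices of laws close to $\mu_{2t,g}$ and $\mu_{t,h}$, respectively. Then*

$$
\operatorname{tr}(M^\top\Gamma M\Lambda)\ge\frac{\tau^2}{128\,gh}.
$$

*Proof.* By Lemma S6, $\Gamma\succeq\Pi_1/(8gt)$ and $\Lambda\succeq\Pi_2/(4ht)$ for orthogonal projections of corank at most $t/4$ and $t/8$. The trace is therefore at least $\|\Pi_1M\Pi_2\|_F^2/(32ght^2)$. The matrix

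$$
M-\Pi_1M\Pi_2=(I-\Pi_1)M+\Pi_1M(I-\Pi_2)
$$

has rank at most $t/2$. Apply Lemma S5 with this matrix as $L$. ∎

The principle that a bilinear form cannot concentrate on a large rectangle comes from lower bounds for Gap-Hamming (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). Sparse inputs allow us to apply it with different information budgets on the two sides.

### C.3 From transcripts to risk

Let $\omega$ contain all the randomness of the protocol. We examine one link at a time, as in Phillips et al. (2012), and use two standard facts.

**(F1)** Given $\omega$, the inputs producing a given transcript form a product set. The factor for a machine depends only on its own link. It consists of the inputs on which that machine would send the recorded replies. The same product structure holds for the transcript of one link, viewed as a conversation between the machine and everyone else.

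**(F2)** Suppose a machine's input $X$ is independent of the remaining inputs $Y$, and let $T$ be its link transcript. Then $I(X;T\mid\omega)$ is at most the expected number of bits uploaded on that link. Likewise, $I(Y;T\mid\omega)$ is at most the expected number downloaded.

To verify (F2), apply the chain rule one bit at a time. Given $\omega$ and any prefix, $X$ and $Y$ remain independent by (F1), and the next speaker is determined. The next bit therefore carries no information about the listener's input and at most $\log2\le1$ about the speaker's.

*Proof of Theorem 2.* Let $g$ be the least power of two with $g\ge2^{16}s$. We bound the two terms of $\Psi$ using separate input distributions. Probability vectors are identified with measures on the rows or columns of $M$. If points repeat, we may give each machine its underlying vector as well, which can only help the protocol.

**Step 1: the first term.** Suppose $b<\infty$. Let $h$ be the least power of two with $h\ge2^{16}b$, and put $t=16(g\vee h)$. If $\tau_t=0$, the bound (3) below is trivial. Otherwise fix $\tau\in(0,\tau_t)$ and take $M$ from Lemma S5.

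Draw $p_1,\dots,p_k\sim\mu_{2t,g}$ and $q\sim\mu_{t,h}$ independently, and set $q_1=\dots=q_k=q$. The target is $k^{-1}\sum_ap_a^\top Mq$. Let $T_a$ be the link transcript of the holder of $p_a$, and define

$$
\Gamma_a=\operatorname{Cov}(p_a\mid\omega,T_a),\qquad\Lambda_a=\operatorname{Cov}(q\mid\omega,T_a).
$$

Condition on $\omega$, $q$ and the full transcript. The output is then fixed. By (F1), the $p_a$ are conditionally independent with covariances $\Gamma_a$. The risk is at least the expected conditional variance of the target, so

$$
\text{risk}\ge\frac1{k^2}\sum_aE\big[q^\top M^\top\Gamma_aMq\big]\ge\frac1{k^2}\sum_aE\operatorname{tr}(M^\top\Gamma_aM\Lambda_a).
$$

The last step uses $E[qq^\top\mid\omega,T_a]\succeq\Lambda_a$.

Now choose $a$ uniformly. By (F2), the conditional laws of $p_a$ and $q$ given $(\omega,T_a)$ have expected divergences from their priors of at most $2s$ and $2b$. The thresholds for closeness are at least $8s$ and $8b$. By Markov's inequality, both laws are close with probability at least $1/2$. Applying Lemma S7 and letting $\tau\uparrow\tau_t$ gives

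$$
\text{risk}\ge\frac{\tau_{16(g\vee h)}^2}{256\,k\,gh}. \tag{3}
$$

**Step 2: the second term.** Here $b$ is arbitrary. Put $t=16g$, and choose $\tau$ and $M$ for this value of $t$ as before. Draw all $p_a\sim\mu_{2t,g}$ and $q_{a'}\sim\mu_{t,g}$ independently.

By (F1), the inputs remain independent given $\omega$ and the full transcript, and each conditional law depends only on $\omega$ and the corresponding link. Call their covariances $\Gamma_a$ and $\Lambda_{a'}$. Independent random vectors satisfy

$$
\operatorname{Var}(P^\top MQ)\ge\operatorname{tr}\big(M^\top\operatorname{Cov}(P)M\operatorname{Cov}(Q)\big).
$$

Hence

$$
\text{risk}\ge\frac1{k^4}\sum_{a,a'}E\operatorname{tr}(M^\top\Gamma_aM\Lambda_{a'}).
$$

For uniform $a$ and $a'$, (F2) bounds both expected divergences by $2s$, using only the upload budget. Both laws are again close with probability at least $1/2$. Thus

$$
\text{risk}\ge\frac{\tau_{16g}^2}{256\,k^2g^2}. \tag{4}
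$$

Finally, $g\le2^{17}s$ and $h\le2^{17}b$. Averaging (3) and (4) proves the theorem with $C=2^{22}$. When $b=\infty$, (4) alone suffices. ∎

*Proof of Corollary 1.* For the upper bounds, take $s=16s^\star$. In the three models, use PlugIn, Rebalance with $b=s$, and Rebalance with $b=ks$, respectively. Theorem 1 gives risk at most $\varepsilon^2/2$, which leaves room for rounding.

For the lower bounds, suppose a protocol has risk at most $\varepsilon^2$ and is charged at most $T$ bits in expectation. Put $s=\max\{1,\lceil T/(2k)\rceil\}$. Apply Theorem 2 with $b=1$, $b=s$ and $b=\infty$, respectively. In each case $e(C^2s)\le\varepsilon$. Hence $s^\star\le C^2(T/(2k)+1)$. ∎

## D Proof of the reduction to pairs (Theorem 3)

For the lower bound, fix the inputs in all but two coordinates so that the target is a chosen pairwise restriction. The coordinator can simulate the machines whose inputs are fixed. The remaining protocol has bit budget at most $(rs,rs)$. Apply Theorem 2 and take the supremum over restrictions.

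For the upper bound, call a random probability measure $\hat P$ *$\gamma$-regular* for $P$ if $E\hat P=P$ and $\operatorname{Var}(\hat P\phi)\le\gamma\|\phi\|^2_{L^2(P)}$ for all $\phi$. If the $\hat P_l$ are independent and $\gamma$-regular for $P_l$, applying this inequality one coordinate at a time gives

$$
E\,\phi\big((\hat P_l-P_l)_{l\in S}\big)^2\le\gamma^{|S|}\|\phi\|^2_{L^2(\otimes_{l\in S}P_l)}. \tag{5}
$$

Terms of this form with different sets $S$ are uncorrelated, as in Hoeffding's (1948) decomposition. Below, $C_r$ may change from line to line.

**Pilots.** Every machine uploads $s$ independent draws from its input. For each coordinate $l$, the coordinator draws $s$ points with replacement from the pooled uploads and sends them to every machine. Their empirical measures $\check P_l$ are independent and $(2/s)$-regular.

**Subspaces.** Consider the machine holding $p_{j,a}$ in coordinate $j$. For $i\ne j$, let $f_{ji}(x,y)$ be $f$ with $x$ in coordinate $j$, $y$ in coordinate $i$, and $P_l$ in each other coordinate. Define $\check f_{ji}$ in the same way using the pilots. By (5), $E(\check f_{ji}-f_{ji})^2(x,y)\le C_r/s$ for all $x,y$.

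The machine knows $\check f_{ji}$, which is a pairwise restriction. It applies Lemma S1 to this kernel for each $i\ne j$ and lets $V_{j,a}$ be the sum of the resulting spaces. Then $\dim V_{j,a}\le rs$, and for all $i\ne j$ and $y$,

$$
E\operatorname{dist}^2_{p_{j,a}}\big(f_{ji}(\cdot,y),V_{j,a}\big)\le2\bar\tau_s^2+C_r/s=:\rho^2. \tag{6}
$$

**Estimator.** Each machine uploads $\tilde p_{j,a}$ from Lemma S3, using $V_{j,a}$ and size parameter $rs$. Let $\tilde P_j$ be the average in coordinate $j$. For every machine $(j,a)$ and every $l\ne j$, the coordinator sends a fresh empirical measure $\hat P_l^{j,a}$ of $s$ draws from $\tilde P_l$. Each machine returns one number, and the output is

$$
\hat F=f(\tilde P_1,\dots,\tilde P_r)+\frac1k\sum_{j,a}f\big(\Delta_{j,a},\hat P^{j,a}_{-j}\big),\qquad\Delta_{j,a}=p_{j,a}-\tilde p_{j,a}.
$$

**Error.** We apply (5) conditionally on the pilots and subspaces, and then average using (6). Under this conditioning, the $\tilde P_j$ are independent and $2/(ks)$-regular. For fixed $(j,a)$, the measures $\hat P_l^{j,a}$ are $(3/s)$-regular for $P_l$, independent across $l$, and independent of $\Delta_{j,a}$.

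Let $\bar F$ be the mean of $\hat F$ over the last round of draws, and put $H_S=f((\tilde P_l-P_l)_{l\in S},P_{-S})$. Multilinearity gives $\bar F=\sum_S(1-|S|)H_S$. Here $H_\emptyset$ is the target, and the singleton terms vanish.

For $|S|=2$, Lemma S3 and (6) give $EH_S^2\le4\rho^2/(ks)^2$. For $|S|\ge3$, (5) gives $EH_S^2\le C_r/(ks)^3$. Therefore

$$
E(\bar F-H_\emptyset)^2\le C_r\Big[\frac{\rho^2}{(ks)^2}+\frac1{(ks)^3}\Big].
$$

Given the uploaded summaries, the $rk$ corrections are independent. A conditional mean minimizes squared error, so the expected conditional variance of each correction is at most

$$
E\big[f(\Delta_{j,a},\hat P^{j,a}_{-j})-f(\Delta_{j,a},P_{-j})\big]^2 .
$$

Expand this difference in the errors $\hat P_l^{j,a}-P_l$. A term with one such error has second moment at most $(3/s)(2\rho^2/s)$, by Lemma S3 and (6). A term with two or more has second moment at most $C_r/s^3$, by (5). Hence

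$$
E(\hat F-\bar F)^2\le\frac{C_r}k\Big[\frac{\rho^2}{s^2}+\frac1{s^3}\Big].
$$

Adding the two bounds proves the theorem. ∎

## E Verifying the rank profiles

If $f$ has an $m\times m$ submatrix with singular values $\sigma_1\ge\dots\ge\sigma_m$, then uniform weights in (1) give

$$
\tau_s^2\ge m^{-2}\sum_{j>s}\sigma_j^2. \tag{7}
$$

**Example 1.** All singular values of a Hadamard matrix of order $m$ equal $\sqrt m$. Thus (7) gives $\tau_s^2\ge1-s/m$.

**Example 2.** Write $f(x,y)=\langle\varphi(x),\varphi(y)\rangle$ with $\|\varphi\|\le1$. The operator $E_u[\varphi\otimes\varphi]$ has trace at most one, so its $(s+1)$st eigenvalue is at most $1/(s+1)$. Let $\Pi$ project onto its leading $s$ eigenvectors. For each $y$, the approximation $\langle\Pi\varphi(x),\varphi(y)\rangle$ has squared $L^2(u)$ error at most $1/(s+1)$.

For the Gaussian kernel, move $2s$ points far apart. Their kernel matrix tends to the identity, and (7) gives $\tau_s^2\ge1/(4s)$.

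**Example 3.** Let $l=\lceil s/2\rceil$ and cut the line at the $j/l$ quantiles of $u$, for $1\le j<l$. This gives at most $2l-1\le s$ cells, each a single point or an open interval of mass at most $1/l$. For any $y$, the function $1\{\cdot>y\}$ is constant on every cell except possibly one open interval. Hence $\tau_s^2\le2/s$.

Conversely, $f$ contains the triangular all-ones matrix of order $2s$. Its inverse is bidiagonal with norm at most two, so its singular values are at least $1/2$. Now apply (7).

**Example 4.** Approximating $f(\cdot,y)$ by constants on $\lfloor s^{1/d}\rfloor^d$ equal cubes gives the upper bound. For the lower bound, take a power of two $m\in[2s,4s]$ and $m$ points separated by $\delta\asymp_ds^{-1/d}$, with $\delta\le1$. On their product grid, define $f$ as $\delta/2$ times a Hadamard matrix. This function is $1$-Lipschitz, so it has a $1$-Lipschitz extension with values in $[-1,1]$. By (7), $\tau_s^2\ge\delta^2/8$.

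**Boolean kernels.** Gopalan et al. (2025) show that equality is essentially the easiest full-rank Boolean function. The corresponding statement for the profile is as follows. A $\{0,1\}$-valued kernel of infinite rank has a nonsingular submatrix of every order $m$. Its singular values are at most $m$, and their product is at least one. By (7) and the inequality of arithmetic and geometric means,

$$
\tau_s^2\ge\frac{m-s}{m^2}\,m^{-2s/(m-s)}.
$$

Taking $m=s\lceil2+\log s\rceil$ gives $\tau_s^2\gtrsim1/(s\log(2s))$, as used in Sec. 5.4.
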